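# Time-varying correlation structure estimation and null-region recovery with diverging cluster size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spatio-temporal data whose inverse spatial correlation matrix is a linear combination of $K$ known matrices. The coefficients vary with time and vanish, group by group, on unknown intervals. For a fixed number $m$ of locations, Zheng, Xue and Qu obtained a rate no faster than $n^{-1/4}$ from $n$ subjects, and left the case $m\to\infty$ open. We construct an estimator from convex programs and bound its error with no restriction on $m/n$. We assume bounded eigenvalues, piecewise smoothness of order $s\ge2$, and linear growth away from the null regions. The errors either have a known variance function and satisfy a fourth-moment condition, or are Gaussian with unknown variances. For bounded $K$, signals spread over all locations and $r$ equally spaced times, the normalized $L_2$ error and the Hausdorff error of the null regions are $O_p\{(nm)^{-1/2}+r^{-s}\}$ under arbitrary temporal dependence. In the Gaussian case with $p$ subject-level covariates, $p+2$ subjects suffice. We also give rates for weaker dependence and diverging $K$, and lower bounds for autoregressive bases that match all our rates when $K$ is bounded. The tuning uses known bounds on the model constants.

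*Keywords:* Diverging cluster size; Local feature; Minimax rate; Spatio-temporal data; Varying-coefficient model

## 1. Introduction

Associations among spatial locations may be present during one part of an experiment and absent during another. Zheng et al. [16] described such changes by expanding the inverse correlation matrix in known basis matrices, as in [12,18], with coefficients that depend on time. The set of times at which a group of coefficients vanishes is its null region.

Their main theorem concerns a penalized spline criterion with $N_n$ knots. It gives a local minimizer with $L_2$ error $O_p\{(N_n/n+1/N_n)^{1/2}\}$, and a one-sided consistency statement for the null regions with no rate. The cluster size $m$ is fixed, and the criterion inverts a sample correlation matrix, which requires at least as many subjects as locations. Their fMRI data have 78 subjects and 116 locations, and they name a diverging cluster size as a problem for future work.

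Null regions of regression coefficients have since been studied in [15,17], among others. For correlation structures, Wang et al. [14] allow a diverging cluster size when the structure is constant in time. Zou et al. [20] and Metodiev et al. [8] show that a structured covariance or correlation matrix can be estimated from a single long vector. The corresponding result in [8] assumes exactly standardized errors. Time-varying graphical models [5,19] impose sparsity instead of a known basis, and their bounds deteriorate as the dimension grows. Cai and Yuan [3] found the rate $n^{-1/2}+r^{-s}$ for a smooth mean curve observed at $r$ common times.

We improve the theorem of [16] in three directions, under the conditions of Section 3.

1. For fixed $m$ and root-$n$ consistent mean parameters, our rate is at most of the order of the square of the earlier one. The same rate holds for the null regions in Hausdorff distance.
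2. The cluster size may diverge at any speed, and so may $K$, provided it is small relative to an effective sample size. When the signal is spread over all locations, $nm$ replaces $n$ in the rate.
3. For Gaussian errors, the rate is unchanged when every location has its own unknown variance and regression vector at every time. This remains true with a bounded number of subjects, when these parameters cannot be estimated consistently.

We also prove minimax lower bounds for autoregressive bases. Our estimator is different from that of [16], and we do not claim these rates for their penalized criterion.

Section 2 constructs the estimator and Section 3 states the results. Section 4 covers examples and tuning, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Background

Each of $n$ subjects yields a response $y_{ij}\in\mathbb R^m$ at common times $t_1<\dots<t_r$ in $[0,1]$. Its standardized error $z_{ij}$ has mean zero and covariance matrix $R(t_j)$, where $R(t)$ is a correlation matrix satisfying

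$$
\Omega(t)=R^{-1}(t)=\sum_{d=0}^D\Omega_d(t),\qquad \Omega_d(t)=\sum_{k=1}^{K_d}\alpha_{dk}(t)M_{dk}.
$$

The $K=K_0+\dots+K_D$ known symmetric matrices $M_{dk}$ are linearly independent, and the span of group 0 contains the identity. For $d\ge1$, the null region is $E_d=\{t:\Omega_d(t)=0\}$.

Let $\mathcal L$ be the span of all the $M_{dk}$, and let $H_d$ be the component of $H\in\mathcal L$ in group $d$. Write $\langle H,H'\rangle=\operatorname{tr}(HH')$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. We use the norm

$$
\|H\|=\nu^{-1/2}\|H\|_F,\qquad 1\le\nu\le m,
$$

where $\nu$ represents the number of locations that carry signal. The operator norm is $\|\cdot\|_{\rm op}$ and the Euclidean norm is $|\cdot|$.

We consider two sampling schemes. Each produces matrices $S_{ij}$ for $i\in\{1,\dots,n'\}$.

**Scheme (a): known variance function.** As in [16], $z_{ij}=A_{ij}^{-1/2}(y_{ij}-\mu_{ij})$, where the mean $\mu_{ij}$ and the diagonal variance matrix $A_{ij}$ depend on a finite-dimensional parameter. Let $\hat z_{ij}$ be the Pearson residual at a preliminary estimate. Put $n'=n$ and $S_{ij}=\hat z_{ij}\hat z_{ij}^\top$.

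**Scheme (b): unknown variances.** Here $y_{ij}=B_jx_i+A_j^{1/2}z_{ij}$, with fixed covariates $x_i\in\mathbb R^p$ and $n\ge p+2$. The $m\times p$ matrices $B_j$ and the positive diagonal matrices $A_j$ are arbitrary and unknown. Put $n'=\lfloor(n-p)/2\rfloor$. Choose orthonormal $c_1,\dots,c_{2n'}\in\mathbb R^n$ with $\sum_ic_{ki}x_i=0$, and set $y^*_{kj}=\sum_ic_{ki}y_{ij}$. For locations $a$ and $b$, define

$$
(S_{ij})_{ab}=\operatorname{sgn}\big(y^*_{2i-1,j,a}\,y^*_{2i-1,j,b}+y^*_{2i,j,a}\,y^*_{2i,j,b}\big).
$$

For Gaussian errors this sign is exactly unbiased for $R_{ab}(t_j)$. It is the estimator of Olkin and Pratt [11] with two degrees of freedom. Unbiasedness matters because averaging over locations and times would not remove the bias of sample correlations. Lemma 2 shows that linear functionals of the sign matrix obey a variance bound free of $m$.

### 2.2. Local feature selection

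The estimator depends on the constants $s$ and $\kappa$ of Section 3, a number of cells $N$, and an odd number of batches $G\le n'$.

**Step 1: local fits.** Let $h=1/N$ and $I_l=((l-1)h,lh]$, with 0 included in $I_1$. Cut each cell into $2s$ equal parts. Select $q=\lceil rh/(2s\kappa)\rceil$ observation times inside each odd-numbered part. Arrange them into $q$ disjoint $s$-tuples, each having one time from every such part. Interpolation of degree $s-1$ on each tuple, averaged over the tuples, is a linear smoother. Denote its polynomial weights by $w_{lj}(t)$.

Split $\{1,\dots,n'\}$ into $G$ batches of size at least $n'/(2G)$. Let $\bar S_{gj}$ be the mean of $S_{ij}$ over batch $g$, and put

$$
P_{lg}(t)=\Pi\sum_jw_{lj}(t)\bar S_{gj}.
$$

Let $P_l(t)$ be the coordinatewise median of $P_{l1}(t),\dots,P_{lG}(t)$ in a fixed orthonormal basis $W_1,\dots,W_K$ of $\mathcal L$. This is the median-of-means device [10]. Our main theorem uses $G=1$.

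**Step 2: inversion.** For $\mathcal Z\subseteq\{1,\dots,D\}$, let

$$
\Theta_{\mathcal Z}=\{H\in\mathcal L:\ \kappa^{-1}I\preceq H\preceq\kappa I,\ H_d=0\text{ for }d\in\mathcal Z\},
$$

$$
\Psi_{\mathcal Z}(P)=\operatorname*{argmin}_{H\in\Theta_{\mathcal Z}}\{\langle P,H\rangle-\ln\det H\}.
$$

This is the Gaussian criterion for a linear inverse covariance model [2]. It is strictly convex, and $\Theta_{\mathcal Z}$ is compact, convex and contains $I$. The minimizer therefore exists and is unique.

**Step 3: endpoints.** For $t\in I_l$, put $l^+(t)=\min(l+2,N)$ and $l^-(t)=\max(l-2,1)$. Define the forward and backward fits $\hat\Omega^\pm(t)=\Psi_\emptyset\{P_{l^\pm(t)}(t)\}$. Let $\mathcal T=\{0,h^s,2h^s,\dots,1\}$.

If $\min_{t\in\mathcal T}\|\hat\Omega_d^+(t)\|>1/(2\kappa)$, set $\tilde E_d=\emptyset$. Otherwise let $\tilde E_d$ be the closed interval between

$$
\hat e_{d1}\in\operatorname*{argmin}_{t\in\mathcal T}\Big\{\|\hat\Omega_d^-(t)\|+\frac t{2\kappa}\Big\}
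\quad\text{and}\quad
\hat e_{d2}\in\operatorname*{argmin}_{t\in\mathcal T}\Big\{\|\hat\Omega_d^+(t)\|-\frac t{2\kappa}\Big\}.
$$

One-sided fits are standard in change-point estimation [9], and a penalty on the position of an endpoint appears in [6]. Here the linear term turns each endpoint into a sharp minimum, which avoids the logarithmic factor of a uniform threshold.

**Step 4: final fit.** Let $\hat{\mathcal B}$ consist of 0, 1 and the estimated endpoints. Given $t$, find the nearest point of $\hat{\mathcal B}$. Use $l=l^+(t)$ if that point is at most $t$, and $l=l^-(t)$ otherwise. Define

$$
\hat\Omega(t)=\Psi_{\mathcal Z(t)}\{P_l(t)\},\qquad \mathcal Z(t)=\{d:t\in\tilde E_d\},\qquad \hat E_d=\{t:\hat\Omega_d(t)=0\}.
$$

The matrix $\hat\Omega(t)$ is always positive definite.

## 3. Asymptotic property

The integer $s\ge2$, the constant $\kappa\ge1$ and the dimension $p$ are fixed. All other quantities, including the basis, may change along a sequence of models. We impose the following conditions.

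**(A1)** The eigenvalues of $R(t)$ lie in $[1/\kappa,\kappa]$. Also, $\|H_d\|\le\kappa\|H\|$ for all $H\in\mathcal L$ and $d\ge1$.

**(A2)** Every open interval $J\subset[0,1]$ of length $|J|\ge\delta$ contains at least $r|J|/\kappa$ observation times.

**(A3)** Each $E_d$ is empty or is a closed interval $[e_{d1},e_{d2}]$. Moreover $\|\Omega_d(t)\|\ge\operatorname{dist}(t,E_d)/\kappa$, with $\operatorname{dist}(t,\emptyset)=1$. Distinct points of the set $\mathcal B$ formed by 0, 1 and all the endpoints are at least $1/\kappa$ apart.

**(A4)** Call a closed interval between consecutive points of $\mathcal B$ a *piece*. The function $\Omega$ is continuous on $[0,1]$ and is $C^s$ on each piece. Its derivatives of orders $1,\dots,s$ are bounded by $\kappa$ in both $\|\cdot\|$ and $\|\cdot\|_{\rm op}$.

**(A5)** The subjects are independent. For some $\tau\in[1,r]$, every $i$, and all square-integrable $f_j(z_{ij})$,

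$$
\operatorname{var}\sum_jf_j(z_{ij})\le\tau\sum_j\operatorname{var}f_j(z_{ij}).
$$

**(A6)** Under scheme (a), $\operatorname{var}(z_{ij}^\top Wz_{ij})\le\kappa\|W\|_F^2$ for all symmetric $W$. In addition, $|\hat z_{ij}-z_{ij}|\le\eta(\sqrt m+|z_{ij}|)$ for all $i,j$, with $\eta=O_p[\{\tau/(nmr)\}^{1/2}]$. Under scheme (b), the vectors $(z_{i1},\dots,z_{ir})$ are Gaussian and identically distributed.

Condition (A2) holds with $\delta=2/r$ for $t_j=j/r$. For independent times with a density bounded below, a Chernoff bound gives (A2) with $\delta\asymp(\ln r)/r$ and probability tending to one. We then condition on the times.

Condition (A5) always holds with $\tau=r$, and it holds with bounded $\tau$ when the $\rho$-mixing coefficients are uniformly summable. The bound on $\eta$ asks for the parametric rate in the preliminary estimate. It follows from that rate when the mean and variance functions are smooth, the covariates are bounded and the variances are bounded below.

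Conditions (A3) and (A4) correspond to (C5) and (C6) of [16]. Those conditions must be read piecewise, because a $C^1$ function that vanishes on a nondegenerate interval has derivative zero at its ends. For fixed $m$, the variance bound in (A6) needs only four moments. We make no assumption on an inverse sample correlation matrix.

Define the effective sample size $n_*=n\nu r/\tau$ and, for $\lambda\ge1$,

$$
\rho(\lambda)=\min\left\{\Big(\frac\lambda{n\nu}\Big)^{1/2},\ \Big(\frac\lambda{n_*}\Big)^{s/(2s+1)}\right\}+\delta^s,
\qquad
N=\left\lfloor\frac{\rho(\lambda)^{-1/s}}{2s}\right\rfloor. \tag{1}
$$

All limits are taken along sequences with $K/n_*\to0$ and $\delta\to0$. Neither $n$ nor $m$ is required to diverge. We write $d_H$ for the Hausdorff distance, with value 0 if both sets are empty and $\infty$ if exactly one is empty.

**Theorem 1.** *Assume (A1)–(A6), let $K$ be bounded, and take $\lambda=\ln n_*$ in (1). Suppose that one of the following holds:*

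*(i) $G$ is the smallest odd integer with $G\ge8\ln n_*$, and $n'\ge G$;*

*(ii) scheme (b) applies, $G=1$, and each $M_{dk}$ has at most $\kappa$ nonzero entries per row.*

*Then*

$$
\sup_{t\in[0,1]}\|\hat\Omega(t)-\Omega(t)\|=O_p\{\rho(\ln n_*)\}.
$$

**Theorem 2.** *Assume (A1)–(A6), and take $\lambda=K$ and $G=1$. Then*

$$
\Big\{\int_0^1\|\hat\Omega(t)-\Omega(t)\|^2dt\Big\}^{1/2}=O_p\{\rho(K)\},
\qquad
\max_{1\le d\le D}d_H(\hat E_d,E_d)=O_p\{\rho(K)\}.
$$

*The second bound also holds for $\tilde E_d$. In particular, with probability tending to one, $\hat E_d$ is empty exactly when $E_d$ is, for all $d$ simultaneously.*

**Theorem 3.** *Let $t_j=j/r$ and $\delta=2/r$. Take the autoregressive basis of Section 4.1, with $Q\ge1$ blocks of $\nu/Q\ge3$ locations. Let $\mathcal P$ be the set of Gaussian laws satisfying (A1)–(A5), with identically distributed subjects and known zero means and unit variances. There are $\kappa_0,c>0$, depending only on $s$, with the following property. For $\kappa\ge\kappa_0$, each of the events*

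$$
\sup_t\|\check\Omega-\Omega\|\ge c\rho(\ln n_*),\qquad
\int_0^1\|\check\Omega-\Omega\|^2dt\ge c^2\rho(K)^2,\qquad
d_H(\check E_1,E_1)\ge c\rho(1)
$$

*satisfies $\liminf\,\inf\sup_{\mathcal P}\Pr(\cdot)\ge1/4$, where the infimum is over all estimators $\check\Omega$ or $\check E_1$.*

The laws in $\mathcal P$ satisfy (A6) under either scheme, with $2\kappa^2$ in place of $\kappa$. For these bases and designs, the $L_2$ rate is therefore minimax for every $K$, and the other two rates are minimax for bounded $K$. Unknown variances do not change these rates.

The bounds transfer to the coefficients. Suppose the Gram matrix of the $M_{dk}/\|M_{dk}\|_F$ has eigenvalues bounded away from zero, as it does for any fixed basis. Then $|\hat\alpha_{dk}(t)-\alpha_{dk}(t)|\le C\|\hat\Omega(t)-\Omega(t)\|/\|M_{dk}\|$.

To compare with [16], fix $m$ and the basis, take $\nu=1$ and $\tau=r$, and let the times be random. Theorem 2 then gives the rate

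$$
n^{-1/2}+\{(\ln r)/r\}^s .
$$

A spline fitted at $r$ common times needs $N_n\le r$. In that range our rate is $O(N_n/n+1/N_n)$, the square of the earlier bound. Theorem 1 gives the uniform rate $\{(\ln n)/n\}^{1/2}+\{(\ln r)/r\}^s$. The uniform bound in [16] is no better than $n^{-1/4}$, and it concerns an oracle that knows the null regions.

## 4. Implementation

### 4.1. Examples of basis matrices

On a block of at least three locations, the AR(1) matrix $R_\phi=(\phi^{|a-b|})$ has inverse

$$
R_\phi^{-1}=(1-\phi^2)^{-1}\{(1+\phi^2)I-\phi M'-\phi^2M''\}. \tag{2}
$$

Here $M'$ has ones on the two first off-diagonals, and $M''$ has ones in the first and last diagonal positions.

The *autoregressive basis* uses $Q$ disjoint blocks that together contain $\nu$ locations. Group 0 consists of the identity on each block and on the remaining locations, if there are any. Group 1 consists of the matrices $M'$ and $M''$ of the blocks. Thus $3Q\le K\le3Q+1$. On a block of size $k$,

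$$
\|\alpha I+\alpha'M'+\alpha''M''\|_F^2=(k-2)\alpha^2+2(\alpha+\alpha'')^2+2(k-1)\alpha'^2,
$$

which gives $\|H_1\|\le2\|H\|$. The basis has at most two nonzero entries per row, as required in Theorem 1(ii).

For diverging $m$, the variance bound in (A6) holds under (A1) when $z_{ij}$ is a linear transform of independent standardized variables with bounded fourth moments. It also holds when each coordinate of $z_{ij}$ is a uniformly bounded function of the corresponding coordinate of a Gaussian vector with eigenvalues in $[1/\kappa,\kappa]$. This covers thresholded binary responses with probabilities bounded away from 0 and 1. To verify it, apply Lemma 1 and note that the terms of $z^\top Wz$ involving $z_a$ have second moment at most $C\sum_bW_{ab}^2$.

### 4.2. Computation and tuning parameters

Step 3 solves $2(N^s+1)$ convex programs in $K$ variables, and $N^s\le n_*^{1/2}$. Step 4 solves one more for each requested time. The tuning in (1) uses $s$, $\nu$, $\delta$ and $\tau$. The choice $\tau=r$ is always valid and needs no knowledge of the temporal dependence.

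## 5. Discussion

Under the conditions above, a growing cluster size supplies information about the correlation structure and its null regions. With autoregressive bases it is as useful, in rate, as a growing number of subjects.

The upper eigenvalue bound in (A1) cannot be dropped under scheme (b). Take $D=0$ with an exchangeable basis. Let $y_i=\{\phi/(1-\phi)\}^{1/2}f_i\mathbf 1+\varepsilon_i$ be repeated identically over time, where $f_i$ and $\varepsilon_i$ are independent standard Gaussians. The Kullback–Leibler divergence between $\phi=1/2$ and $\phi=1/2+cn^{-1/2}$ is $O(c^2)$ for every $m$. Since $\Omega$ has the eigenvalue $1/(1-\phi)$ with multiplicity $m-1$, no estimator improves on $n^{-1/2}$ when $\nu=m$.

Conditions (A3) and (A4) require the active groups to have comparable strength. For a block-diagonal basis, the theorems can be applied to each block with its own $\nu$. We have not treated adaptation to unknown $s$ and $\tau$. For diverging $K$, the null-region rate is only shown to lie between $\rho(1)$ and $\rho(K)$.

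## Appendix

### A.1. Notation and lemmas

Constants $c$ and $C$ depend only on $s$, $\kappa$ and $p$, and in Theorem 1 also on the bound for $K$. Since $h\to0$, we assume throughout that $h$ is small. Let $J_l=\{t\in[0,1]:\operatorname{dist}(t,I_l)\le3h\}$ and

$$
\bar P_l(t)=\Pi\sum_jw_{lj}(t)R(t_j),\qquad
\xi_l=\sup_{t\in J_l}\|P_l(t)-\bar P_l(t)\|,\qquad
v=\frac1n\min\Big(1,\frac\tau{rh}\Big).
$$

Let $\xi_*$ be the maximum of $\xi_l$ over the cells within distance $C_0h$ of $\mathcal B$, where $C_0$ is a sufficiently large constant. These cells are nonrandom, and their number is bounded because $\mathcal B$ has at most $\kappa+1$ points.

By (1), $h^s\asymp\rho(\lambda)$ and $h/(2s)\ge\delta$, so the selection in Step 1 is possible. Considering the two terms of the minimum in (1) separately gives

$$
\lambda v/\nu\le h^{2s},\qquad N\le n_*^{1/(2s)}. \tag{3}
$$

The times in each tuple are at least $h/(2s)$ apart. Hence, on $J_l$, the $sq$ nonzero weights satisfy

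$$
|w_{lj}(t)|\le C/q,\qquad |w_{lj}'(t)|\le C/(qh). \tag{4}
$$

The weights reproduce polynomials of degree at most $s-1$.

The first lemma is a form of the spectral gap of the Gaussian Gibbs sampler; see Amit [1]. We include a proof.

**Lemma 1.** *Let $u=(u_1,\dots,u_k)$ be a Gaussian vector divided into blocks, whose precision matrix $\Lambda$ has eigenvalues in $[1/\kappa,\kappa]$. Write $u_{-a}$ for $u$ without block $a$. For square-integrable $F=F(u)$,*

$$
\operatorname{var}F\le\kappa^2\sum_a\mathrm E\operatorname{var}(F\mid u_{-a}).
$$

**Proof.** Put $\gamma=\Lambda^{1/2}(u-\mathrm Eu)$, and let $V_a$ consist of the columns of the identity belonging to block $a$. Conditioning on $u_{-a}$ is the same as conditioning on $(I-T_a)\gamma$, where

$$
T_a=\Lambda^{1/2}V_a(V_a^\top\Lambda V_a)^{-1}V_a^\top\Lambda^{1/2}
$$

is an orthogonal projection. We have $\sum_aT_a\succeq\Lambda/\kappa\succeq\kappa^{-2}I$.

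Identify the $j$th Wiener chaos of $\gamma$ with the symmetric $j$-tensors. The conditional expectation acts on it as $(I-T_a)^{\otimes j}$; see [7, Chapter 4]. For $j\ge1$,

$$
\sum_a\{I-(I-T_a)^{\otimes j}\}\succeq\Big(\sum_aT_a\Big)\otimes I^{\otimes(j-1)}\succeq\kappa^{-2}I .
$$

Summing over the orthogonal chaos components of $F$ proves the claim. □

**Lemma 2.** *Under scheme (b), the sequences $(S_{i1},\dots,S_{ir})$ are independent over $i$. For every symmetric $W$,*

$$
\mathrm ES_{ij}=R(t_j),\qquad \operatorname{var}\langle W,S_{ij}\rangle\le12\kappa^5\|W\|_F^2 .
$$

*Moreover, $S_{ij}$ is a function of a Gaussian vector $Z_{ij}$, and these vectors satisfy (A5) with the same $\tau$.*

**Proof.** We have $y^*_{kj}=A_j^{1/2}z^*_{kj}$, where the sequences $(z^*_{kj})_j$ are independent copies of $(z_{1j})_j$. The signs do not depend on $A_j$, so $S_{ij}$ is a function of $Z_{ij}=(z^*_{2i-1,j},z^*_{2i,j})$. To obtain (A5) for these pairs, condition on the second sequence. Apply (A5) to the conditional variance and to the variance of the conditional mean, and add the two bounds.

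Drop $i$ and $j$, and let $u_a\in\mathbb R^2$ be the two coordinates of $Z$ at location $a$. Then $S_{ab}=\operatorname{sgn}(u_a^\top u_b)$ and $S_{aa}=1$. For $a\ne b$,

$$
4u_a^\top u_b=|u_a+u_b|^2-|u_a-u_b|^2 .
$$

The two squared norms are independent exponential variables with means $4(1\pm R_{ab})$. Hence $\Pr(S_{ab}=1)=(1+R_{ab})/2$, which proves unbiasedness.

Let $F=\langle W,S\rangle$ and $F_a=\sum_{b\ne a}W_{ab}S_{ab}$. Since $F-2F_a$ does not involve $u_a$, Lemma 1 gives

$$
\operatorname{var}F\le4\kappa^2\sum_a\mathrm EF_a^2 .
$$

Given $u_a$, the other blocks have a precision matrix that is a principal submatrix of $\Omega\otimes I_2$. A second use of Lemma 1 gives $\operatorname{var}(F_a\mid u_a)\le\kappa^2\sum_bW_{ab}^2$.

Given $u_a$, the product $u_a^\top u_b$ is normal with mean $R_{ab}|u_a|^2$ and variance $(1-R_{ab}^2)|u_a|^2$. By (A1), $1-R_{ab}^2\ge1/\kappa$, and so

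$$
|\mathrm E(S_{ab}\mid u_a)|\le\kappa^{1/2}|R_{ab}|\,|u_a| .
$$

Now $\sum_bR_{ab}^2\le\kappa^2$ and $\mathrm E|u_a|^2=2$. The Cauchy–Schwarz inequality therefore gives $\mathrm E\{\mathrm E(F_a\mid u_a)\}^2\le2\kappa^3\sum_bW_{ab}^2$. Thus $\mathrm EF_a^2\le3\kappa^3\sum_bW_{ab}^2$, and the variance bound follows. □

**Lemma 3.** *Under the conditions of Theorem 1, $\max_l\xi_l=O_p(h^s)$. Under those of either Theorem 1 or Theorem 2,*

$$
h\sum_l\xi_l^2=O_p(h^{2s}),\qquad \xi_*=O_p(h^s),\qquad \max_l\xi_l=o_p(h).
$$

**Proof.** Let $P^0_{lg}$ be $P_{lg}$ computed from $z_{ij}z_{ij}^\top$ under scheme (a), and let $P^0_{lg}=P_{lg}$ under scheme (b). In both cases its mean is $\bar P_l$.

For a sum over $sq$ times, the inequality in (A5) holds with $\tau_0=\min(\tau,sq)$, by the Cauchy–Schwarz inequality. From (4), (A6), Lemma 2 and $n'\ge cn$,

$$
\operatorname{var}\langle W_k,P^0_{lg}(t)\rangle\le\frac{CG\tau_0}{nq}\le CGv,\qquad t\in J_l .
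$$

The supremum of a polynomial of degree $s-1$ over an interval is at most $C$ times its maximum modulus at $s$ equally spaced points. Consequently,

$$
X_{lgk}=\sup_{t\in J_l}|\langle W_k,P^0_{lg}(t)-\bar P_l(t)\rangle|
\quad\text{satisfies}\quad \mathrm EX_{lgk}^2\le CGv .
$$

Under scheme (a) we must also account for the residuals. Put $\zeta=\eta(nmr/\tau)^{1/2}=O_p(1)$ and $Y=1+|z|/\sqrt m$. Since $\tau/(nr)\le v\le1$,

$$
|\hat z^\top W_k\hat z-z^\top W_kz|\le2|\hat z-z|\,|W_kz|+|\hat z-z|^2\le(1+\zeta)^2v^{1/2}U_k,
$$

where $U_k=Y|W_kz|+Y^2$. Condition (A6), applied to $I$ and to $W_k^2$, gives $\mathrm EY^4\le C$ and $\mathrm E|W_kz|^4\le\kappa+\kappa^2$. Hence $\mathrm EU_k^2\le C$. Let $\bar U_{lgk}$ be the average of $U_k$ over batch $g$ and the selected times in cell $l$. Under scheme (b), put $\zeta=\bar U_{lgk}=0$.

By (4),

$$
\sup_{J_l}\|P_{lg}-\bar P_l\|\le C(1+\zeta)^2\xi'_{lg},\qquad
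(\xi'_{lg})^2=\nu^{-1}\sum_k(X_{lgk}+v^{1/2}\bar U_{lgk})^2 .
$$

The $\xi'_{lg}$ are independent over $g$. In both theorems $KG\le C\lambda$, so (3) gives $\mathrm E(\xi'_{lg})^2\le Ch^{2s}$.

*Theorem 2.* Here $G=1$, and the first two assertions follow from Markov's inequality. The first implies $\max_l\xi_l=O_p(h^{s-1/2})$, which is $o_p(h)$ because $s\ge2$.

*Theorem 1(i).* Choose $C_1$ so that $\Pr(\xi'_{lg}>C_1h^s)\le1/4$. By Hoeffding's inequality, at least half of the batches exceed this level with probability at most $e^{-G/8}$. By (3), $Ne^{-G/8}\to0$. With probability tending to one, every coordinatewise median is therefore controlled, and $\max_l\xi_l\le C\sqrt K(1+\zeta)^2h^s$.

*Theorem 1(ii).* We use Theorem 1(i) of Chen et al. [4], which states the following. Let the vectors $X_\iota$ be jointly centered Gaussian, with joint covariance at most $\pi$ times its block diagonal, where $\pi\ge1$. Then, for nonnegative measurable $f_\iota$,

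$$
\mathrm E\prod_\iota f_\iota(X_\iota)\le\prod_\iota\{\mathrm Ef_\iota(X_\iota)^\pi\}^{1/\pi}.
$$

Fix $i$, $l$ and $W=W_k$. Take $X_{jab}=(u_{ja},u_{jb})$, where $u_{ja}$ is the block of $Z_{ij}$ at location $a$. Here $j$ runs over the selected times, and $a<b$ over the pairs with $W_{ab}\ne0$. Each location belongs to at most $K\kappa$ pairs. For any coefficient vectors $\beta_{jab}$, Lemma 2 and (A1) give

$$
\operatorname{var}\sum\beta_{jab}^\top X_{jab}\le K\kappa^2\tau_0\sum|\beta_{jab}|^2\le K\kappa^3\tau_0\sum\operatorname{var}(\beta_{jab}^\top X_{jab}).
$$

So we may take $\pi=K\kappa^3\tau_0$. Hoeffding's lemma for the signs now yields, for all real $\theta$ and $t\in J_l$,

$$
\mathrm E\exp\Big\{\theta\sum_jw_{lj}(t)\langle W,S_{ij}-R(t_j)\rangle\Big\}\le\exp(C\theta^2\tau_0/q).
$$

After averaging over $i$, $\langle W_k,P_l(t)-\bar P_l(t)\rangle$ is sub-Gaussian with variance proxy $Cv$. Take a union bound over $k$, $l$ and the $s$ equally spaced points of each $J_l$. This gives $\max_l\xi_l=O_p[\{v\ln(2N)/\nu\}^{1/2}]$, which is $O_p(h^s)$ by (3).

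Under Theorem 1, the three remaining assertions follow from the bound on the maximum. □

**Lemma 4.** *For $t\in J_l$, we have $\|\bar P_l(t)-\Pi R(t)\|\le Ch$ and $\|\bar P_l'(t)\|\le C$. If $t$ and $I_l$ also lie in the same piece, then $\|\bar P_l(t)-\Pi R(t)\|\le Ch^s$.*

**Proof.** On a piece, each derivative of $R=\Omega^{-1}$ is a sum of products of $R$ and derivatives of $\Omega$. Bound one derivative factor in $\|\cdot\|$ and all other factors in operator norm. This gives $\|R^{(k)}\|\le C$ for $1\le k\le s$, so $R$ is Lipschitz on $[0,1]$.

The first two claims follow from (4), together with $\sum_jw_{lj}=1$ and $\sum_jw'_{lj}=0$. The last follows from Taylor's formula at $t$ and polynomial reproduction. □

**Lemma 5.** *If $H\in\Theta_{\mathcal Z}$ and $P\in\mathcal L$, then $\|\Psi_{\mathcal Z}(P)-H\|\le\kappa^2\|P-\Pi(H^{-1})\|$.*

**Proof.** Put $\hat H=\Psi_{\mathcal Z}(P)$ and $V=H-\hat H\in\mathcal L$. Optimality gives $\langle P-\hat H^{-1},V\rangle\ge0$. Hence

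$$
\langle P-\Pi(H^{-1}),V\rangle\ge\langle\hat H^{-1}-H^{-1},V\rangle=\operatorname{tr}(\hat H^{-1}VH^{-1}V)\ge\kappa^{-2}\|V\|_F^2 .
$$

Apply the Cauchy–Schwarz inequality. □

The next two lemmas are deterministic. Let $\Delta=\max_{d,k}|\hat e_{dk}-e_{dk}|$, taken over the nonempty null regions, with $\Delta=0$ if there are none.

**Lemma 6.** *Suppose $\max_l\xi_l\le h$. Then $\tilde E_d$ is empty exactly when $E_d$ is, and $\Delta\le C(h^s+\xi_*)$.*

**Proof.** Put $\epsilon(t)=\|\hat\Omega_d^+(t)-\Omega_d(t)\|$. By (A1) and Lemmas 4 and 5, $\epsilon(t)\le Ch$ for all $t$. If $E_d$ is empty, then $\|\hat\Omega_d^+(t)\|\ge1/\kappa-Ch$ everywhere, so $\tilde E_d$ is empty.

Otherwise let $e=e_{d2}$, and let $t^\circ$ be the first point of $\mathcal T$ with $t^\circ\ge e$. Since $\Omega_d$ is Lipschitz,

$$
\|\hat\Omega_d^+(t^\circ)\|\le Ch^s+\epsilon(t^\circ).
$$

Thus $\tilde E_d$ is not empty, and the criterion for $\hat e=\hat e_{d2}$ is at most $Ch^s+\epsilon(t^\circ)-e/(2\kappa)$ at $t^\circ$.

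At $t\le e$, the criterion is at least $-t/(2\kappa)$. At $t>e$, by (A3), it is at least $(t-e)/\kappa-\epsilon(t)-t/(2\kappa)$. Therefore

$$
|\hat e-e|/(2\kappa)\le Ch^s+\epsilon(t^\circ)+\epsilon(\hat e)\mathbf 1(\hat e>e). \tag{5}
$$

It follows first that $|\hat e-e|\le C_2h$, for a constant $C_2\ge1$ that does not depend on $C_0$.

Now let $t\in[e,e+C_2h]\cap[0,1]$. Then $t$ and $I_{l^+(t)}$ lie in a common piece. This is the piece starting at $e$ if $e<1$, and the last piece if $e=1$. Lemmas 4 and 5 give $\epsilon(t)\le C(h^s+\xi_*)$ for these $t$. Substituting in (5) proves the bound for $\hat e_{d2}$. The argument for $\hat e_{d1}$ is symmetric. □

**Lemma 7.** *Suppose $\max_l\xi_l\le h$ and $\Delta\le h$. Then, for every $t\in[0,1]$,*

$$
\|\hat\Omega(t)-\Omega(t)\|\le C\{h^s+\xi_*+\xi_{l^+(t)}+\xi_{l^-(t)}\}. \tag{6}
$$

**Proof.** Let $I_l$ be the cell used at $t$. We find a point $t^*$ with three properties:

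- $|t-t^*|\le\Delta$;
- $t^*$ and $I_l$ lie in a common piece;
- $\Omega(t^*)\in\Theta_{\mathcal Z(t)}$.

The forward cell lies in $[t+h,t+3h]$ unless its index has been truncated at $N$. In that case $t\ge1-2h$ and the cell is $I_N$. The backward cell behaves symmetrically.

Suppose first that $|t-e|\le\Delta$ for some $e\in\mathcal B$, and take $t^*=e$. Either cell lies in a piece that has $e$ as an endpoint. If $t\in\tilde E_d$, then $\operatorname{dist}(e,E_d)\le2\Delta<1/\kappa$. The separation in (A3) then forces $e\in E_d$, as required.

Otherwise take $t^*=t$. If $t\in\tilde E_d$, then $\operatorname{dist}(t,E_d)\le\Delta$. Since $t$ is farther than $\Delta$ from $\mathcal B$, this implies $t\in E_d$. Let $[e,e']$ be the piece containing $t$. If the forward cell is not contained in it, then $e'<t+3h$. The point of $\hat{\mathcal B}$ nearest to $t$ is then within $\Delta$ of $e'$, and so it exceeds $t$. Hence the forward cell is not used. The same argument applies to the backward cell.

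Both $t$ and $t^*$ belong to $J_l$. Lemmas 4 and 5 give

$$
\|\hat\Omega(t)-\Omega(t^*)\|\le\kappa^2\{\xi_l+\|\bar P_l(t)-\bar P_l(t^*)\|+Ch^s\}\le C(\xi_l+\Delta+h^s).
$$

Finally, use $\|\Omega(t)-\Omega(t^*)\|\le\kappa\Delta$ and Lemma 6. □

### A.2. Proof of Theorem 1

By Lemmas 3 and 6, $\max_l\xi_l=O_p(h^s)$ and $\Delta=O_p(h^s)=o_p(h)$. So (6) holds with probability tending to one. Its right side is $O_p(h^s)$ uniformly in $t$, and $h^s\asymp\rho(\ln n_*)$. □

### A.3. Proof of Theorem 2: rate of convergence

Again $\Delta=O_p(h^s)$, and (6) holds with probability tending to one. Each of the maps $l^+$ and $l^-$ takes any given value on a set of length at most $3h$. By Lemma 3,

$$
\int_0^1\|\hat\Omega-\Omega\|^2dt\le C\Big(h^{2s}+\xi_*^2+h\sum_l\xi_l^2\Big)=O_p\{\rho(K)^2\}.\qquad\square
$$

### A.4. Proof of Theorem 2: null region identification

Work on the event in Lemma 7. By Lemma 6, $d_H(\tilde E_d,E_d)\le\Delta$ for every $d$. Since $\tilde E_d\subseteq\hat E_d$, each point of $E_d$ is within $\Delta$ of $\hat E_d$.

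Conversely, if $t\in\hat E_d$, then (A3) and (A1) give

$$
\operatorname{dist}(t,E_d)\le\kappa\|\Omega_d(t)\|\le\kappa^2\|\hat\Omega(t)-\Omega(t)\|. \tag{7}
$$

By (6), the right side is at most $C_3h$, where $C_3$ does not depend on $C_0$. This is impossible when $E_d$ is empty, so $\hat E_d$ is then empty too.

If $E_d$ is not empty, either $t\in E_d$ or $t$ is within $C_3h$ of $\mathcal B$. In the second case both cells $l^\pm(t)$ are counted in $\xi_*$, for $C_0$ large enough. Then (6) and (7) give $\operatorname{dist}(t,E_d)\le C(h^s+\xi_*)$. This bound is uniform in $t$ and $d$, and it is $O_p\{\rho(K)\}$. □

### A.5. Proof of Theorem 3

**The correlation functions.** For a given $\lambda$, set

$$
h_\lambda=\min\big[\{\lambda/(n\nu)\}^{1/(2s)},\ (\lambda/n_*)^{1/(2s+1)}\big],\qquad h=\max(h_\lambda,1/r).
$$

Then $h^s\asymp\rho(\lambda)$, and $h\to0$ for each $\lambda$ used below. Put $e=(\lfloor r/2\rfloor+1/2)/r$ and $L=\lfloor1/(4h)\rfloor$. Fix a smooth function $0\le\psi\le1$, supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$.

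Consider binary arrays $\omega=(\omega_{kl})$, $1\le k\le Q$, $0\le l\le L$, with $\omega_{10}=\dots=\omega_{Q0}$. For a small constant $\epsilon>0$, give block $k$ the AR(1) parameter

$$
\phi_{\omega k}(t)=\frac14\Big\{t-e+\epsilon h^s\sum_{l=0}^L\omega_{kl}\,\psi\Big(\frac{t-e}h-l\Big)\Big\}_+ .
$$

Distinct blocks, and the locations outside them, are independent.

The expression in braces has derivative at least $1/2$, and its derivatives up to order $s$ are bounded. Also $0\le\phi_{\omega k}\le1/4$, so the eigenvalues of $R(t)$ lie in $[3/5,5/3]$. The null region is $E_1=[0,e-\omega_{10}\epsilon h^s]$. The off-diagonal entries in (2) give

$$
\|\Omega_1(t)\|^2\ge\frac1Q\sum_k\phi_{\omega k}^2(t),\qquad
\|\Omega_\omega(t)-\Omega_{\omega'}(t)\|^2\ge\frac1Q\sum_k\{\phi_{\omega k}(t)-\phi_{\omega'k}(t)\}^2. \tag{8}
$$

The derivatives of $\Omega$ are supported on $\nu$ locations, so their norm $\|\cdot\|$ is at most their operator norm. Thus (A1)–(A4) hold for $\kappa\ge\kappa_0(s)$.

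**The joint laws.** We now specify the dependence over time. Let $U_l$ be the open interval of length $h$ centered at $e+lh$. Split the times in $U_l$ into at most $2+2rh/\tau$ runs, each containing at most $\lfloor\tau\rfloor$ times. Different runs are independent. Observations at the remaining times are independent of everything else, and their laws do not depend on $\omega$. Hence (A5) holds.

Fix a block $k$ and a run in $U_l$. Let $R_j^0$ and $R_j^0+\Gamma_j$ be the correlation matrices of the block at $t_j$ when $\omega_{kl}$ equals 0 and 1. Since $\|\partial R_\phi/\partial\phi\|_{\rm op}\le C$ for $\phi\le1/4$, we can choose $\theta=C\epsilon h^s\le1/2$ with $\|\Gamma_j\|_{\rm op}\le\theta/2$. Write $\Gamma_j=\Gamma_j^+-\Gamma_j^-$ for the decomposition into positive and negative parts.

For each subject, generate the block along the run as

$$
z_j=(\Gamma_j^+/\theta)^{1/2}\gamma^++(\Gamma_j^-/\theta)^{1/2}\gamma^-+\{R_j^0-(\Gamma_j^++\Gamma_j^-)/\theta\}^{1/2}\varepsilon_j .
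$$

Here $\gamma^\pm\sim\mathcal N\{0,(1\pm\omega_{kl}\theta)I\}$ and the $\varepsilon_j\sim\mathcal N(0,I)$ are all independent, with dimension $\nu/Q$. The last square root exists because $R_j^0\succeq(3/5)I$. The covariance of $z_j$ is $R_j^0+\omega_{kl}\Gamma_j$, as required.

Only the laws of $\gamma^\pm$ depend on $\omega$. By the data-processing inequality, one subject, block and run contribute at most $C\theta^2\nu/Q$ to the Kullback–Leibler divergence. Let $|\omega|$ be the number of ones in $\omega$. If $h=h_\lambda$, the laws $\mathbb P_\omega$ of the whole sample satisfy

$$
\operatorname{KL}(\mathbb P_\omega,\mathbb P_0)\le C\epsilon^2n\nu h^{2s}(1+rh/\tau)\,|\omega|/Q\le C\epsilon^2\lambda|\omega|/Q. \tag{9}
$$

If $h=1/r$, no $U_l$ contains an observation time, and all these laws coincide.

**The three losses.** We use Theorem 2.5 of [13] in the following form. Suppose that $M+1$ parameters are pairwise at distance at least $2\varrho$, and that their divergences from the first are at most $(\ln M)/10$. Then, as $M\to\infty$, every estimator errs by at least $\varrho$ with worst-case probability at least $4/5-o(1)$.

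For the uniform loss, take $\lambda=\ln n_*$. Use $\omega=0$ and, for each $l\in\{1,\dots,L\}$, the array whose ones fill column $l$. By (8), the separation is at least $\epsilon h^s/4$. If $h=h_\lambda$, then $\ln L\ge c\ln n_*$. So (9) gives the divergence condition for small $\epsilon$.

For the $L_2$ loss, take $\lambda=K\le4Q$ and set column 0 to zero. The Varshamov–Gilbert bound [13, Lemma 2.9] gives the zero array and at least $2^{QL/8}$ others, with pairwise Hamming distance at least $QL/8$. By (8), their squared $L_2$ distances are at least $c\epsilon^2h^{2s}$. By (9), the divergences are at most $C\epsilon^2QL$, and the condition again holds for small $\epsilon$.

For the null region, take $\lambda=1$. Compare $\omega=0$ with the array whose ones fill column 0. The two null regions are at Hausdorff distance $\epsilon h^s$, and the divergence is at most $1/2$ for small $\epsilon$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator therefore errs by at least $\epsilon h^s/2$ with probability at least $1/4$ under one of the two laws. □
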